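# Global Tracking Control of a Quadrotor UAV under Actuator Constraints and a Fixed Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies quadrotor tracking on SE(3) when each rotor thrust is confined to an interval of nonnegative values and the state is read once per sampling period $h$. The command is known in advance, has bounded angular velocity, and needs bounded thrusts that keep some positive distance from the limits. If the sampled linearization is exponentially stabilizable, a controller that respects the limits is shown to give exponential convergence from every initial state, at a common rate. Without an upper thrust limit, the overshoot factor is also independent of the position and velocity errors. For a physical rigid body, the stabilizability condition holds if $h$ times the largest commanded angular speed is at most $1/25$, and hence for every $h$ in hover. For commands generated by thrusts held constant between samples, the condition is also necessary and the controller's thrusts are held. For smooth commands and $h\to0$, the least ultimate position error of flights with held, uniformly bounded, nonnegative thrust and uniformly bounded angular velocity is $\big(D/(72\sqrt3\,m)+o(1)\big)h^3$. Here $m$ is the mass and $D$ is the ultimate peak rate of the commanded total thrust. This error is attained within the rotor limits from every initial state.

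## I. Introduction

A quadrotor steers six degrees of freedom with four fixed-pitch propellers. A propeller cannot reverse its thrust or exceed a maximum, and its command is refreshed only at the sampling instants of the flight computer. A stability result describes the vehicle only if it survives these restrictions.

Tracking controllers posed directly on SE(3) were introduced by Lee, Leok and McClamroch [2]. Ramp and Papadopoulos [1, Proposition 4] proved exponential stability of a surface-based controller on a region that restricts the attitude and angular velocity errors but not the position and velocity errors. Their proof assumes continuous feedback and unlimited thrusts of either sign. They treat rotor limits separately, by a null-space allocation for the attitude mode that is validated in simulation.

Hybrid feedback removes the restriction on the initial attitude [3], [4]. The closest result with input limits is that of Martins, Cardeira and Oliveira [5], who obtain robust global asymptotic and semiglobal exponential tracking. Their feedback acts in continuous time, and thrust and torque are limited separately. The commanded vertical acceleration must be smaller than gravity, and the torque limits must exceed worst-case estimates built from the command.

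Sampling enters the predictive controller of [6], but only in the outer loop. Its attitude loop is continuous and its torque is unlimited. In [7], saturated inputs are combined with sampled feedback, and recovery from large errors is shown numerically.

General sampled-data theory gives semiglobal practical stability as the period shrinks [8], or an admissible period under additional global Lyapunov and growth conditions [9]. For linear plants, the error caused by a held feedforward was bounded in [10], and the best step-tracking performance was found in [11].

This paper strengthens [1, Proposition 4] by including both the rotor limits and the sampling in the proof. Commands are assumed to be known in advance and admissible in the sense of Section II. The contributions are:

(1) For any fixed period at which the sampled linearization is stabilizable, exponential convergence is obtained from every initial state within the rotor limits (Proposition 4). If the rotors have only a lower limit, the estimate is independent of position and velocity, as in [1]. For commands with held thrusts, the hypothesis is necessary even for local tracking with unlimited rotors.

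(2) The hypothesis is verified under an explicit bound on the commanded rotation per period (Proposition 5). The bound does not involve the initial state, the gains, the mass or the thrust margin.

(3) For smooth commands and small periods, the least ultimate position error of held thrusts is determined, with its leading constant, among flights with bounded thrust and angular velocity (Propositions 6 and 7).

To the author's knowledge, neither the global fixed-period result nor the sharp error law has appeared before. The controller is less explicit than those of [1] and [5]. It uses the future of the command, and its large-error maneuver requires solving nonlinear equations.

## II. Quadrotor Kinetics Model

The model is that of [1], with the variables of Table I.

**Table I. Definitions of variables**

| Symbol | Meaning |
|---|---|
| $x,v\in\mathbb R^3$ | Inertial position and velocity |
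| $R\in SO(3)$, $\omega\in\mathbb R^3$ | Attitude and body angular velocity |
| $E_3$, $n=Re_3$ | Inertial vertical and thrust axis |
| $F=[f_1;f_2;f_3;f_4]$ | Rotor thrusts |
| $f$, $u$ | Total thrust and body torque |
| $m$, $J=J^T>0$, $g$ | Mass, inertia matrix, gravity |
| $d,b_T>0$ | Arm length and torque coefficient |

With $\mathbf 1=[1;1;1;1]$ and $S(a)b=a\times b$,

$$f=\mathbf 1^TF,\qquad u=AF,\qquad A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix},$$

$$\dot x=v,\qquad m\dot v=-mgE_3+fn,\tag{1}$$

$$\dot R=RS(\omega),\qquad J\dot\omega=u-\omega\times J\omega.\tag{2}$$

The actuator constraints are

$$f_{min}\le f_i\le f_{max},\quad i=1,\dots,4,\qquad 0\le f_{min}<f_{max}\le\infty.\tag{3}$$

The sampling instants are $t_k=kh$. A signal is *held* if it is constant on every interval $[t_k,t_{k+1})$.

A *command* is a solution $(x_d,v_d,R_d,\omega_d)$ of (1)–(2) on $[0,\infty)$ with a bounded measurable input $F_d$. Its total thrust, torque and thrust axis are $f_d,u_d,n_d$. It is *admissible* if, for some $\delta>0$ and $\bar\omega\ge0$ and all $t$ and $i$,

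$$f_{min}+\delta\le (F_d)_i(t)\le f_{max}-\delta,\qquad\|\omega_d(t)\|\le\bar\omega.\tag{4}$$

In particular $f_d\ge4\delta$. The margin $\delta$ may be arbitrarily small, and flips are allowed.

With principal moments $J_1\le J_2\le J_3$, define

$$\kappa=\max\Big\{1,\frac{J_3-J_2}{J_1},\frac{J_3-J_1}{J_2},\frac{J_2-J_1}{J_3}\Big\}.$$

Every physical rigid body has $J_3\le J_1+J_2$, and therefore $\kappa=1$.

Constants $C$ and $O(\cdot)$ may depend on the vehicle and the command. Outside Section IV they may also depend on $h$ and the decay rates. They never depend on time, and any dependence on the initial state is shown.

## III. Quadrotor Tracking Controls

Two flight modes are used:

- The attitude controlled mode brings the attitude and angular velocity to their commanded values in finitely many periods.
- The position controlled mode keeps the vehicle near a translated copy of the command and gradually removes the translation.

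### A. Attitude Controlled Mode

#### 1) Attitude tracking errors

Define $e_R$ and $e_\omega$ by

$$R=\exp(S(e_R))R_d,\quad\|e_R\|\le\pi,\qquad e_\omega=\omega-\omega_d.$$

Either choice of $e_R$ may be used at the angle $\pi$. These errors are measured from the command itself, whereas the position mode of [1] uses an attitude that depends on the position error. The error dynamics (Proposition 1) and a property of torque-free motion (Proposition 2) are given in Appendix A.

#### 2) Attitude tracking controller

With a fixed period, a tumbling vehicle may make arbitrarily many turns between samples. A torque opposing the sampled angular velocity can then add energy. The next result shows that small held torques nevertheless suffice.

**Proposition 3.** For all $h,\varepsilon,W>0$ there is an integer $N$ with the following property. Any two states $(R,\omega)$ and $(R',\omega')$ with $\|\omega\|,\|\omega'\|\le W$ are joined in exactly $N$ periods by a solution of (2) with a held torque $\|u\|\le\varepsilon$.

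Without the hold, controllability is classical [12]. The implicit damping in step (a) is a saturated form of sampled passivity-based damping [13], [14]. Here it is shown to be solvable and strictly dissipative for every period and every nonzero angular velocity.

**Proof of Proposition 3.**

(a) *Damping.* For an initial value $\omega_0$ and a constant torque $u$, let $\phi(\omega_0,u)=\int_0^h\omega\,dt$. Solutions exist for all time because $\|J\omega\|$ changes at a rate of at most $\|u\|$, and $\phi$ is continuous. Let $\operatorname{sat}_\varepsilon$ be the radial projection onto the closed ball of radius $\varepsilon$, and fix $k_\omega>0$. By Brouwer's theorem,

$$u=-\operatorname{sat}_\varepsilon\big(k_\omega\phi(\omega_0,u)\big)\tag{5}$$

has a solution. The energy $V=\frac12\omega^TJ\omega$ obeys $\dot V=u^T\omega$. Thus any solution of (5) gives

$$V(h)-V(0)=u^T\phi=-\|u\|\,\|\phi\|.$$

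(b) *Uniform decrease.* If this difference vanishes, (5) forces both $u=0$ and $\phi=0$. Proposition 2 then gives $\omega_0=0$. For $0<V_1<V_2$, the solutions $(\omega_0,u)$ of (5) with energy in $[V_1,V_2]$ form a compact set, so the decrease has a positive minimum on that set. Hence, for any $r_1>0$, repeating (5) gives $\|\omega\|\le r_1$ within a number of periods bounded in terms of $W$ and $r_1$.

(c) *Steering to rest.* Apply torques $u_0,u_1$ during two periods. At the initial state $(I,0)$ and $u_0=u_1=0$, the derivative of the final state with respect to the torques is

$$(u_0,u_1)\mapsto\Big(\tfrac{h^2}{2}J^{-1}(3u_0+u_1),\ hJ^{-1}(u_0+u_1)\Big),$$

which is invertible. The implicit function theorem and the left invariance of (2) give an $r_1>0$ with the following property. If $\|\omega\|\le r_1$, two held torques of norm at most $\varepsilon$ bring the body to rest at any attitude within the angle $r_1$ of the present one.

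After step (b), at most $\lceil\pi/r_1\rceil$ such pairs along a geodesic reach $(I,0)$. Waiting there makes the total duration the same number $N_0$ of periods for all initial states with $\|\omega\|\le W$.

(d) *Reversal.* If $(R(t),\omega(t),u(t))$ solves (2), so does $(R(-t),-\omega(-t),u(-t))$. Reversing the motion from $(R',-\omega')$ to $(I,0)$ therefore leads from $(I,0)$ to $(R',\omega')$. Take $N=2N_0$. ∎

Fix a finite $f_0\in[f_{min}+\delta,f_{max}-\delta]$. Put $A^\#=A^T(AA^T)^{-1}$ and $\varepsilon=\delta/\|A^\#\|$. Since $A\mathbf 1=0$, the allocation

$$F=f_0\mathbf 1+A^\#u\tag{6}$$

produces the torque $u$ and the total thrust $4f_0$. It satisfies (3) whenever $\|u\|\le\varepsilon$.

The *maneuver* started at $t_k$ is defined as follows. Let $W=\lceil\max\{1,\bar\omega,\|\omega(t_k)\|\}\rceil$ and take $N=N(W)$ from Proposition 3.

- If $f_{max}<\infty$, use Proposition 3 and (6) to reach $(R_d,\omega_d)(t_{k+N})$.
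- If $f_{max}=\infty$, solve

$$q_1+q_2=-(v-v_d)(t_k),\qquad (N+\tfrac12)h\,q_1+(2N+\tfrac32)h\,q_2=(x-x_d)(t_k),\tag{7}$$

and choose rotations $R_i$ with $q_i=\|q_i\|R_ie_3$. Use Proposition 3 and (6) three times, to reach $(R_1,0)$, then $(R_2,0)$, and then $(R_d,\omega_d)(t_{k+3N+2})$. Stay at each $(R_i,0)$ for one period with $F=\big(f_0+m\|q_i\|/(4h)\big)\mathbf 1$.

### B. Position Controlled Mode

#### 1) Position tracking errors

Let $e_x=x-x_d$, $e_v=v-v_d$ and $e=[e_x;e_v;e_R;e_\omega]$. Suppose that $F=F_d(t)+c_k$ on $[t_k,t_{k+1})$. Integrating the linearized error dynamics of Proposition 1 over one period gives

$$z_{k+1}=\Phi_kz_k+\Gamma_kc_k.\tag{8}$$

System (8) is called *stabilizable at the rate $\mu>0$* if there is a $C$ such that, for every $k$ and $z_k$, some input sequence gives

$$\|z_j\|+\|c_j\|\le C\exp(-\mu(t_j-t_k))\|z_k\|,\qquad j\ge k.\tag{9}$$

Assume this and fix $0<\lambda<\mu$. Following the exponentially weighted regulator of [15], define

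$$|z|_k^2=\min\sum_{j\ge k}\exp(2\lambda(t_j-t_k))\big(\|z_j\|^2+\|c_j\|^2\big),\tag{10}$$

where the minimum is over solutions of (8) with $z_k=z$. The minimizer is the least-norm point of a nonempty closed affine subspace of a Hilbert space, and it is linear in $z$. Denote its first input by $K_kz$. Then $|\cdot|_k$ is a norm and, for some $\Pi>1$ independent of $k$,

$$\|z\|^2+\|K_kz\|^2\le|z|_k^2\le\Pi\|z\|^2.\tag{11}$$

#### 2) Position tracking controller

The controller stores an offset $p=[p_x;p_v]\in\mathbb R^6$, initially zero, and has two parameters $r,\sigma>0$. At each sampling instant outside a maneuver it forms

$$s_k=e(t_k)-[p;0;0].$$

If $|s_k|_k\le r$, it applies

$$F(t)=F_d(t)+K_ks_k,\qquad t\in[t_k,t_{k+1}),\tag{12}$$

and updates the offset by

$$p_x^+=p_x+hp_v-\operatorname{sat}_\sigma(p_x+hp_v),\qquad p_v^+=p_v-\operatorname{sat}_\sigma(p_v).\tag{13}$$

Otherwise it performs the maneuver, sets $p=[e_x;e_v]$ from the measurement at its end, and repeats the test. The offset acts as a reference governor [16].

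**Proposition 4.** Let the command be admissible and let $h>0$. Suppose that (8) is stabilizable at the rate $\mu$, and let $0<\lambda<\mu$. Then $r$ and $\sigma$ can be chosen so that the following hold for every starting instant $t_\ell$ and every initial state.

(i) The thrusts satisfy (3) at all times. If $F_d$ is held, so is $F$.

(ii) There is a nondecreasing function $\chi$, independent of $\ell$, such that

$$\|e(t)\|\le\chi(\|e(t_\ell)\|)\exp(-\lambda(t-t_\ell))\,\|e(t_\ell)\|,\qquad t\ge t_\ell.\tag{14}$$

(iii) If $f_{max}=\infty$, the factor in (14) can be replaced by a nondecreasing function of $\|e_\omega(t_\ell)\|$ alone.

(iv) Suppose that additive force and torque disturbances and measurement errors are bounded by $\nu$, with attitude errors measured as angles. Then (3) still holds. For each $\varrho$ there is a $\nu_\varrho>0$ such that $\|e(t_\ell)\|\le\varrho$ and $\nu\le\nu_\varrho$ imply $\limsup_{t\to\infty}\|e(t)\|\le C\nu$, with $C$ independent of $\varrho$.

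Conversely, let the command be admissible, and suppose that there are $C,\mu,r_0>0$ with the following property. From every $t_k$ and every $\|e(t_k)\|\le r_0$, some input with $F-F_d$ held, not necessarily satisfying (3), gives $\|e(t)\|\le C\exp(-\mu(t-t_k))\|e(t_k)\|$ for $t\ge t_k$. Then (8) is stabilizable at the rate $\mu$.

**Proof.** See Appendix B.

Thus, for an admissible command with held thrusts, local exponential tracking by unlimited held thrusts is equivalent to global tracking, in the sense of (14), by held thrusts within the limits.

Part (iii) cannot extend to a finite $f_{max}$ under any controller. In that case $\|\ddot e_x\|\le8f_{max}/m$, so a pure position error $a$ at time zero gives $\|e_x(t)\|\ge\|a\|-4f_{max}t^2/m$. Letting $\|a\|\to\infty$ excludes an exponential estimate whose factor is independent of $a$.

The next result gives a simple test for the hypothesis.

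**Proposition 5.** Let the command be admissible and suppose that

$$\kappa h\bar\omega\le\tfrac1{25}.\tag{15}$$

Then every state $z_k$ of (8) can be steered to zero in $N_*=119$ periods with $\|c_j\|\le C\|z_k\|$. The constant is independent of $k$, and is uniform for $h$ in any compact subset of $(0,\infty)$ on which (15) holds. Consequently, Proposition 4 applies with every $\lambda>0$.

**Proof.** See Appendix C.

Commands with constant attitude satisfy (15) for every $h$. Section V shows that $1/25$ cannot be replaced by $\pi$.

## IV. Holding the Rotor Thrusts

If $F_d$ is not held, (12) needs a feedforward term that varies between samples. This section determines the cost of holding the entire thrust vector. Throughout, the command is admissible, and $F_d$ has bounded continuous derivatives up to order four. Constants are independent of $h$. Put

$$D=\limsup_{t\to\infty}|\dot f_d(t)|.$$

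Let $\beta_j$ be the 1-periodic Bernoulli functions given on $[0,1)$ by

$$\beta_1=\tau-\tfrac12,\quad\beta_2=\tfrac12\big(\tau^2-\tau+\tfrac16\big),\quad\beta_3=\tfrac16\tau\big(\tau-\tfrac12\big)(\tau-1),\quad\beta_4=\tfrac1{24}\big(\tau^2(\tau-1)^2-\tfrac1{30}\big).$$

For $j\ge2$ they are continuous, and $\beta_j'=\beta_{j-1}$ away from the integers. The extreme values of $\beta_3$ are $\beta_3(\tau_-)=\alpha$ and $\beta_3(\tau_+)=-\alpha$, where

$$\tau_\pm=\frac12\pm\frac1{2\sqrt3},\qquad\alpha=\frac1{72\sqrt3}.$$

**Proposition 6.** There are $h_0,C>0$ such that, for every $0<h\le h_0$, there is an admissible command with held thrusts that satisfies (15). Its error relative to the given command obeys, for all $t\ge0$,

$$\Big\|e_x+\frac{h^3}{m}\beta_3(t/h)\dot f_d\,n_d\Big\|\le Ch^4,\qquad\|e_R\|\le Ch^3,\qquad\|e_v\|+\|e_\omega\|\le Ch^2.\tag{16}$$

The controller of Proposition 4 for this new command uses held thrusts satisfying (3). From every initial state it achieves

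$$\limsup_{t\to\infty}\|x-x_d\|\le\frac{Dh^3}{72\sqrt3\,m}+Ch^4.\tag{17}$$

**Proof of Proposition 6.** The construction is an Euler–Maclaurin expansion with a feedback correction. The matrices $\mathcal A,\mathcal B$ are those of Proposition 1.

(a) *Held feedforward.* On $[t_k,t_{k+1})$ set

$$F^0=F_d(t_k)+\tfrac h2\dot F_d(t_k)+\tfrac{h^2}{12}\ddot F_d(t_k).$$

Taylor expansion of the three terms about $t$ gives

$$F^0-F_d(t)=\sum_{j=1}^3(-h)^j\beta_j(t/h)F_d^{(j)}(t)+O(h^4).\tag{18}$$

(b) *Ripple.* Put $\zeta_1=0$ and

$$\zeta_{j+1}=\mathcal A\zeta_j-\dot\zeta_j+(-1)^j\mathcal BF_d^{(j)}\quad(j=1,2,3),\qquad\zeta=\sum_{j=2}^4h^j\beta_j(t/h)\zeta_j(t).$$

By (2), (4) and the smoothness of $F_d$, all $\zeta_j$ and $\dot\zeta_j$ are bounded. The function $\zeta$ is continuous. Differentiation and (18) give

$$\dot\zeta=\mathcal A\zeta+\mathcal B(F^0-F_d)+O(h^4).\tag{19}$$

Here $\zeta_2=-[0;\dot f_dn_d/m;0;J^{-1}\dot u_d]$, so the position component of $\zeta_3$ is $-\dot f_dn_d/m$. Any motion with $e=\zeta+O(h^4)$ therefore satisfies (16).

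(c) *Correction for all time.* Fix $H_0>0$ with $\kappa H_0\bar\omega\le1/25$. For $h\le H_0/2$, let $H=h\lfloor H_0/h\rfloor\in[H_0/2,H_0]$. Divide time into blocks of length $N_*H$. Set $z=e-\zeta$ and start with $z(0)=0$.

On each block apply $F=F^0+c$, where $c$ is the input of Proposition 5, with period $H$, that steers the linearization from the current $z$ to zero. This $F$ is held with period $h$.

As long as $\|z\|,\|c\|\le h^3$, we have $e=O(h^2)$, $e_R=O(h^3)$ and $F-F_d=O(h)$. Proposition 1 and (19) then give

$$\dot z=\mathcal Az+\mathcal Bc+O(h^4).$$

Within a block, $z$ thus differs from the linear solution by at most $C_1h^4$. The linear solution ends at zero, and both it and $c$ are bounded by $C_2$ times the initial norm.

If a block starts with $\|z\|\le C_1h^4$, then $\|z\|$ and $\|c\|$ are at most $(C_2+1)C_1h^4$, which is less than $h^3$ for small $h$. By continuity these estimates hold on the entire block, and it ends with $\|z\|\le C_1h^4$. Induction proves (16) for all time.

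(d) *Global tracking.* For small $h$ this motion has thrust margin $\delta/2$ and angular speed at most $\bar\omega+1$. Also $\kappa h(\bar\omega+1)\le1/25$. By Propositions 4 and 5, every closed-loop solution converges to it, and (17) follows. ∎

No other choice of held thrusts improves the leading term, unless thrust or angular velocity is allowed to grow as $h\to0$.

**Proposition 7.** For every $W>0$ there is a $C_W$ with the following property. Let $0<h\le1$. Every solution of (1)–(2) with held thrusts that eventually satisfies $0\le f\le W$ and $\|\omega\|\le W$ has

$$\limsup_{t\to\infty}\|x-x_d\|\ge\frac{Dh^3}{72\sqrt3\,m}-C_Wh^{7/2}.\tag{20}$$

**Proof of Proposition 7.** Constants may depend on $W$. We may assume that eventually $\|e_x\|\le(1+D/m)h^3$, since otherwise (20) holds. Only such late times are considered.

(a) *Alignment.* Inside each sampling interval,

$$m\dddot e_x=f\dot n-f_d\dot n_d-\dot f_dn_d,\tag{21}$$

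which is bounded. The second difference quotient with step $h/2$ is a weighted mean of $\ddot e_x$. Hence, on that interval,

$$\|\ddot e_x\|\le16h^{-2}\sup\|e_x\|+h\sup\|\dddot e_x\|\le Ch.$$

Since $f\ge0$, we have $f_d\|n-n_d\|\le2\|fn-f_dn_d\|=2m\|\ddot e_x\|$. Therefore $\|n-n_d\|\le Ch$.

(b) *Axial error.* Consider $N_h=\lceil h^{-1/2}\rceil$ periods starting at $t_k$. Put $n_0=n_d(t_k)$ and $y=m\,n_0^Te_x$. On this window, $n-n_0$, $n_d-n_0$ and $\dot f_d-\dot f_d(t_k)$ are $O(\sqrt h)$. Because $n^T\dot n=n_d^T\dot n_d=0$, (21) gives

$$\dddot y=-\dot f_d(t_k)+O(\sqrt h)$$

inside every period of the window.

(c) *A telescoping functional.* Define

$$\Lambda_jy=y(t_j+\tau_-h)-y(t_j+\tau_+h)+\tfrac1{\sqrt3}\big(y(t_{j+1})-y(t_j)\big).$$

This functional vanishes on quadratics. On $h^3\beta_3(t/h)$, whose third derivative is one inside the period, it equals $2\alpha h^3$. Taylor's theorem gives

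$$\Lambda_jy=-2\alpha h^3\dot f_d(t_k)+O(h^{7/2}).$$

When these identities are summed over the window, the last term of $\Lambda_j$ telescopes. Thus

$$(2N_h+2)\sup|y|\ge2N_h\big(\alpha h^3|\dot f_d(t_k)|-Ch^{7/2}\big).$$

It follows that $m\sup\|e_x\|\ge\alpha h^3|\dot f_d(t_k)|-Ch^{7/2}$ on the window. Finally, $\limsup_k|\dot f_d(t_k)|\ge D-Ch$, which proves (20). ∎

## V. Examples

The following examples are analytical. No simulations are reported.

*The vehicle of [1].* It has $m=1.34$ kg, $J=\operatorname{diag}(0.072,0.0734,0.1477)$ kg m², and rotor limits of 0 and 20 N. Hover needs about 3.29 N per rotor and is admissible. It is therefore stabilized from every initial state by held thrusts within the limits, whatever the period. Since $\kappa<1.04$, sampling at 400 Hz satisfies (15) for every admissible command with $\bar\omega\le15$ rad/s.

*Vertical oscillation.* For the same vehicle, take $x_d=0.5\sin(2t)E_3$ in SI units, with level attitude. Then $D/m=4$ m/s³. Propositions 6 and 7 give the least ultimate position error $h^3/(18\sqrt3)+O(h^{7/2})$.

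*A resonant spin.* Let $J=\operatorname{diag}(J_1,J_1,2J_1)$, so that $\kappa=1$, and let $f_{min}<mg/4<f_{max}$. Hover with $R_d=\exp(\Omega tS(e_3))$ is admissible and has constant thrusts.

Identify the first two components of $e_R$, $e_\omega$ and $J^{-1}u$ with complex numbers $y,\varpi,a$. The linearization gives $\dot y=\exp(i\Omega t)\varpi$ and $\dot\varpi=i\Omega\varpi+a$. Therefore

$$\frac{d}{dt}\big(\varpi\cos\Omega t-i\Omega y\big)=a\cos\Omega t.$$

If $\Omega h=\pi$ and $a$ is held, the right side integrates to zero over each period. The quantity in parentheses is then the same at all sampling instants, so (8) is not stabilizable. By the converse in Proposition 4, no controller with held thrusts makes this command uniformly locally exponentially stable.

## VI. Conclusion

For admissible commands known in advance, stabilizability of the sampled linearization was shown to give exponential convergence from every initial state within the rotor limits. The condition holds under the explicit bound (15), and it is necessary when the commanded and applied thrusts are held. For smooth commands and small periods, the least ultimate position error of held thrusts, among flights with bounded thrust and angular velocity, has the leading term $Dh^3/(72\sqrt3\,m)$.

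The best constant in (15) lies between $1/25$ and $\pi$ and was not determined. The duration of the transient was not optimized.

## Appendix A

**Proposition 1.** Let the command be admissible. Put $w=F-F_d$, $w_f=\mathbf 1^Tw$ and $w_u=Aw$. For $\|e_R\|\le1$,

$$\dot e=\mathcal A(t)e+\mathcal B(t)w+O\big(\|e\|^2+\|w\|\,\|e_R\|\big),$$

where the bounded matrices $\mathcal A,\mathcal B$ are those of the linear system

$$\dot e_x=e_v,\quad m\dot e_v=f_d\,e_R\times n_d+w_fn_d,\quad\dot e_R=R_de_\omega,\quad\dot e_\omega=Le_\omega+J^{-1}w_u.\tag{22}$$

Here $Ly=J^{-1}(Jy\times\omega_d+J\omega_d\times y)$, and $\|L\|\le2\kappa\bar\omega/\sqrt3$.

If $w=c_k$ on $[t_k,t_{k+1})$ and $b=\|e(t_k)\|+\|c_k\|$ is sufficiently small, then, uniformly in $k$,

$$\sup_{[t_k,t_{k+1}]}\|e\|\le Cb,\qquad e(t_{k+1})=\Phi_ke(t_k)+\Gamma_kc_k+O(b^2).\tag{23}$$

**Proof of Proposition 1.** With $Q=RR_d^T=\exp(S(e_R))$, the exact equations are

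$$m\dot e_v=(f_d+w_f)Qn_d-f_dn_d,\qquad\dot Q=QS(R_de_\omega),\qquad J\dot e_\omega=JLe_\omega+Je_\omega\times e_\omega+w_u.\tag{24}$$

The second gives $\dot e_R=(I+O(\|e_R\|))R_de_\omega$. Expanding $Q$ in the first proves the stated form, and Gronwall's inequality gives (23).

In principal axes, $L$ is the product of a diagonal matrix with entries of modulus at most $\kappa$ and the matrix

$$\begin{bmatrix}0&\omega_{d3}&\omega_{d2}\\\omega_{d3}&0&\omega_{d1}\\\omega_{d2}&\omega_{d1}&0\end{bmatrix}.$$

The latter is symmetric and traceless, with Frobenius norm $\sqrt2\|\omega_d\|$. Its eigenvalues therefore have modulus at most $2\|\omega_d\|/\sqrt3$. ∎

**Proposition 2.** If a solution of (2) with $u=0$ has $\int_0^h\omega\,dt=0$ for some $h>0$, then $\omega\equiv0$.

**Proof of Proposition 2.** Use principal axes. Every component of $\omega$ vanishes at some time in $[0,h]$. It suffices to show that $\omega$ is constant.

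If two moments are equal, the component along the remaining axis is constant, and hence zero. Euler's equations then make the other two components constant.

If $J_1<J_2<J_3$, Euler's equations conserve

$$J_1(J_2-J_1)\omega_1^2-J_3(J_3-J_2)\omega_3^2.$$

This quantity is nonpositive at a zero of $\omega_1$ and nonnegative at a zero of $\omega_3$, so it vanishes. At a zero of $\omega_1$ we therefore also have $\omega_3=0$. That point is an equilibrium of Euler's equations, and $\omega$ is constant by uniqueness. ∎

## Appendix B

**Proof of Proposition 4.**

(a) *Local contraction.* Let $\theta=\exp(-\lambda h)$. Removing the first term of the optimal sum (10) and using (11) gives

$$|(\Phi_k+\Gamma_kK_k)z|_{k+1}\le\theta\sqrt{1-1/\Pi}\;|z|_k.$$

By (23), there is an $r\in(0,\delta]$ such that the input $F_d+K_ke(t_k)$ gives

$$|e(t_{k+1})|_{k+1}\le\theta|e(t_k)|_k,\qquad\sup_{[t_k,t_{k+1}]}\|e\|\le C|e(t_k)|_k\tag{25}$$

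whenever $|e(t_k)|_k\le r$. Set $\sigma=(1-\theta)r/(2\sqrt{2\Pi})$.

(b) *Rotor limits.* Whenever (12) is used, (11) gives $\|K_ks_k\|\le r\le\delta$, so (3) holds. During a maneuver, (3) follows from (6). The two larger thrusts occur only when $f_{max}=\infty$. All maneuver inputs are held. This proves (i).

(c) *Invariance of the position mode.* On $[t_k,t_{k+1}]$, the curve

$$\big(x_d+p_x+(t-t_k)p_v,\ v_d+p_v,\ R_d,\ \omega_d\big)$$

solves (1)–(2) with the input $F_d$. The error relative to it starts at $s_k$ and obeys the same equations as $e$, so (25) applies. The update (13) changes the final value of this error by a vector of norm at most $\sqrt2\sigma$. Hence

$$|s_{k+1}|_{k+1}\le\theta|s_k|_k+\tfrac12(1-\theta)r.\tag{26}$$

Once the test $|s_k|_k\le r$ is passed, it is therefore passed forever.

Under (13), $\|p_v\|$ falls by $\sigma$ per period until it vanishes, and afterwards $\|p_x\|$ does the same. The time needed to reach $p=0$, and the largest $\|p\|$ on the way, are bounded by nondecreasing functions of the initial $\|p\|$. Throughout this mode, $\|e\|\le C(r+\|p\|)$.

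(d) *Global estimate.* If $|e(t_\ell)|_\ell\le r$, then $p\equiv0$, and (25) gives (14) with a constant factor.

Otherwise $\|e(t_\ell)\|\ge r/\sqrt\Pi$ and a maneuver is performed. Its duration depends only on $W$. Its torque is at most $\varepsilon$, and the vectors in (7) are linear in the initial error. Thus, during the maneuver,

$$\|e\|\le C(W)\big(1+\|e(t_\ell)\|\big).\tag{27}$$

At its end $e_R=e_\omega=0$, so $s_k=0$.

Suppose that $\|e(t_\ell)\|\le\varrho$. Only finitely many values of $W$ can occur. By (27) and step (c), a sampling instant with $p=0$ and $|e(t_k)|_k\le r$ is reached within a time $T(\varrho)$, and $\|e\|\le C(\varrho)$ until then. From that instant (25) gives decay at the rate $\lambda$. Together with $\|e(t_\ell)\|\ge r/\sqrt\Pi$, this proves (ii).

(e) *Independence of position.* Let $f_{max}=\infty$. During the maneuver, $\dot e_v$ is the sum of the bounded term $(4f_0n-f_dn_d)/m$ and two pulses $q_i/h$, each lasting one period. The pulses are centered $(N+\frac12)h$ and $(2N+\frac32)h$ after the start.

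By (7), the pulses alone would bring $(e_x,e_v)$ exactly to zero. The maneuver thus ends with $\|p\|\le C(W)$. The time to reach $p=0$ is then bounded in terms of $W$ alone, and a bound of the form (27) holds until that time. Since $W\le\bar\omega+\|e_\omega(t_\ell)\|+2$, the argument of step (d) proves (iii).

(f) *Perturbations.* Now $s_k$ is formed from measurements, and step (b) is unchanged. For $\nu\le1$, an initial maneuver has duration and inputs bounded in terms of $\varrho$. By Gronwall's inequality it ends with $|s_k|_k\le C(\varrho)\nu$.

In the position mode, the same inequality adds at most $C\nu$ to the right side of (26). For small $\nu$ the test is therefore passed and never fails again, and $p$ reaches zero. After that, $|s_{k+1}|_{k+1}\le\theta|s_k|_k+C\nu$, and $\|e(t)\|\le C(|s_k|_k+\nu)$ on each period. This proves (iv).

(g) *Converse.* Suppose that $w=c_j$ and $\|e\|\le b\le1/4$ on $[t_j,t_{j+1}]$. Integrating the last equation of (24) gives $\|w_u\|\le Cb$.

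On an initial subinterval of length $\min\{h,1/(4\bar\omega+1)\}$ we have $n_d(t_j)^Tn\ge1/2$. Integrating the component of $m\dot e_v=w_fn+f_d(n-n_d)$ along $n_d(t_j)$ over this subinterval gives $|w_f|\le Cb$. Hence $\|c_j\|\le Cb$.

Start from $e(t_k)=\epsilon z$ with small $\epsilon>0$, and use the input provided by the hypothesis. The sequences $e(t_j)/\epsilon$ and $c_j/\epsilon$ satisfy (9), with a constant independent of $\epsilon$, $k$ and $z$. A diagonal subsequence converges as $\epsilon\to0$. By (23), its limit solves (8) with $z_k=z$, and it satisfies (9). ∎

## Appendix C

**Proof of Proposition 5.** All errors in this appendix refer to the linear system (22). Measure time in units of $h$, and put $\gamma=1/25$. Then $\|\omega_d\|\le\gamma$ and $\|L\|\le1.2\gamma$. Consider any three consecutive periods, written as $[0,3]$.

(a) *A perturbed double integrator.* Put $y=e_R$. On period $j$ set $a=R_d(j+\frac12)J^{-1}w_u$, so that $a$ is an arbitrary held input. Differentiating $y'=R_de_\omega$ gives

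$$y''=a+G_1a+G_2y',\tag{28}$$

where $G_1=R_d(\tau)R_d(j+\frac12)^T-I$ and $G_2=R_d(S(\omega_d)+L)R_d^T$. These satisfy $\|G_1\|\le\gamma/2$ and $\|G_2\|\le2.2\gamma$.

(b) *Removal of the perturbation.* For $\rho\in L^\infty([0,3],\mathbb R^3)$, let $a^\rho$ take the three values

$$-\tfrac12\int_0^3\big(\tfrac52-\tau\big)\rho\,d\tau,\qquad0,\qquad-\tfrac12\int_0^3\big(\tau-\tfrac12\big)\rho\,d\tau.$$

The zeroth and first moments of $a^\rho+\rho$ vanish. The solution of $(y^\rho)''=a^\rho+\rho$ with zero initial data therefore has zero value and derivative at $\tau=3$. Integrating from the nearer endpoint gives

$$\|a^\rho\|_\infty\le\tfrac{13}8\|\rho\|_\infty,\quad\|(y^\rho)'\|_\infty\le\tfrac{25}8\|\rho\|_\infty,\quad\|y^\rho(\tau)\|\le\tfrac{21}{16}\min\{\tau,3-\tau\}^2\|\rho\|_\infty.\tag{29}$$

The linear operator $\mathcal T\rho=G_1a^\rho+G_2(y^\rho)'$ thus has norm at most $7.7\gamma<0.31$. For any pair with $(y^0)''=a^0$ held, the equation

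$$\rho=G_1a^0+G_2(y^0)'+\mathcal T\rho\tag{30}$$

has a unique solution, linear in the pair. Then $(y^0+y^\rho,\ a^0+a^\rho)$ solves (28), with the same endpoint values and derivatives as $y^0$.

A double integrator can be brought to rest at zero in two held steps. Hence one window brings $(e_R,e_\omega)$ to zero, with inputs bounded linearly in the initial error.

(c) *An attitude pulse.* Let $M$ be the quadratic B-spline with $M(0)=M'(0)=0$ and $M''=1,-2,1$ on the three periods. It satisfies

$$M(3)=M'(3)=0,\qquad|M'|\le1,\qquad\int_0^3M\,d\tau=1,\qquad M\ge\tfrac13\min\{\tau,3-\tau\}^2.$$

Take $y^0=Mb$ with $b\in\mathbb R^3$. Equation (30) gives $\|\rho\|_\infty\le3.2\gamma\|b\|/0.69\le0.186\|b\|$. By (29), the resulting solution satisfies

$$\|y(\tau)-M(\tau)b\|\le\tfrac34M(\tau)\|b\|.\tag{31}$$

It begins and ends with $e_R=e_\omega=0$.

(d) *An arbitrary velocity increment.* Let $n_0=n_d(3/2)$ and $\bar f=\int_0^3f_dM\,d\tau$. By (4), $\bar f$ has a positive lower bound independent of the window. Given $q\in\mathbb R^3$, use step (c) with $b=m\,(n_0\times q)/\bar f$. Set $w_f=m\,n_0^Tq$ on the middle period and $w_f=0$ on the others.

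If $y$ were $Mb$ and $n_d$ were $n_0$, (22) would give the increment $\Delta e_v=q$. In fact $\|n_d-n_0\|\le0.06$ on the window and $\|n_d-n_0\|\le0.02$ on its middle period. With (31) and $f_d>0$, this yields

$$\|\Delta e_v-q\|\le(0.75+0.06+0.02)\|q\|=0.83\|q\|.$$

The linear map $q\mapsto\Delta e_v$ is therefore invertible, and its inverse has norm at most 6.

At every time in the window, $e_v$ is within $3\|q\|$ of its initial value. The displacement beyond coasting is thus $P\Delta e_v$, for a matrix $P$ with $\|P\|\le54$.

(e) *Position.* After the first window of step (b), the state is $[X;Y;0;0]$. Apply a velocity increment $\Delta$, coast for 110 periods, and apply the increment $-(Y+\Delta)$. The final velocity and rotational errors vanish. The final position error is

$$X+3Y+P_1\Delta+113(Y+\Delta)-P_2(Y+\Delta),\qquad\|P_1\|,\|P_2\|\le54.$$

The coefficient $113I+P_1-P_2$ of $\Delta$ has an inverse of norm at most $1/5$. A $\Delta$ bounded linearly in $(X,Y)$ therefore makes this error zero.

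The total duration is $3+3+110+3=119$ periods. Returning to physical time multiplies the bounds only by powers of $h$, which gives the stated uniformity. Continuing with zero input proves (9) for every $\mu$. ∎
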